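# Finite Buffers and the Capacity–Delay Tradeoff for Broadcast in Sparse Mobile Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all-to-all broadcast in a sparse cell partitioned network of $N$ nodes with IID mobility, when a node can store only $B$ packets' worth of data besides its own packets. Talak, Karaman and Modiano showed that flooding has minimum-order delay and comes within a factor $\log N$ of capacity. We ask how much of this factor can be recovered. The buffer includes the memory used for decoding, and decoded bits leave the node, in any order, for a write-only output. Arrival times and a random seed are public. Other control information is free but spreads only through meetings.

Let the delay be $d$ times the minimum order, where $2\le d\le N^{1-\epsilon}$. Uncoded schemes reach a fraction $O(\min\{1,B/\log N\})$ of capacity, and this is attained once $d$ exceeds a constant. Schemes with arbitrary network coding reach a fraction $O(\min\{1,B/G\})$, where $G=\log^*N+\log\log N/\log d$ and $\log^*$ is the iterated logarithm. We give a scheme that attains this for $d\ge(\log\log N)^2$, using packets of $\Theta(\log^3N)$ bits. Thus, with bounded buffers, coding shrinks the gap from $\log N$ to $\log^*N$ but no further, and capacity does trade off against delay.

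## I. Introduction

We study how storage limits all-to-all broadcast in mobile wireless networks. A mobile node carries data between meetings and holds coded data until it can decode. Both activities use memory, which is scarce on small devices.

We use the model of Talak, Karaman and Modiano [1]. There are $N$ nodes, the cells have area $cN^{-\alpha}$, and each node moves to a random cell in every slot. For sparse networks, $\alpha\ge1$, they show that the per-node capacity has order $N^{-\alpha}$ and the minimum delay has order $N^{\alpha-1}\log N$. Their first-come-first-serve (FCFS) flooding scheme attains this delay at rate $N^{-\alpha}/\log N$. They conjecture that the factor $\log N$ is lost because only one packet is in transit at a time.

That same feature lets FCFS flooding run with a buffer of one packet. We ask what can be gained with a buffer of $B$ packets that must hold both relayed and partly decoded data. Delivered bits cannot be read back, and nodes learn about each other's movements only through meetings. Section II gives the full model. Write the delay as $dN^{\alpha-1}\log N$ and put

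$$G(N,d)=\log^*N+\frac{\log\log N}{\log d}.$$

For $(\log\log N)^2\le d\le N^{1-\epsilon}$ and suitable packet lengths, we show that the best rate is

$$\Theta\left(N^{-\alpha}\min\left\{1,\frac{B}{G(N,d)}\right\}\right).$$

The upper bound holds down to $d=2$, for every packet length, and for nonlinear as well as linear codes. Table I lists the results.

**Table I. Rate as a fraction of $N^{-\alpha}$, up to constants, for $2\le d\le N^{1-\epsilon}$**

| | Upper bound | Achieved |
|---|---|---|
| FCFS flooding [1], $B=1$ | | $1/\log N$, for $d$ above a constant |
| Uncoded | $\min\{1,B/\log N\}$ (Theorem 1) | the same, for $d$ above a constant (Theorem 4) |
| Coded | $\min\{1,B/G\}$ (Theorem 2) | the same, for $d\ge(\log\log N)^2$ and packets of $\Theta(\log^3N)$ bits (Theorem 3) |

For bounded $B$ and delays in this range, there are three consequences.

- FCFS flooding is order-optimal among uncoded schemes. Carrying many packets at once does not help them.
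- Coding reduces the gap to $\log^*N$ when $d\ge\log N$, and no scheme reduces it further.
- At minimum-order delay the gap is $\Omega(\log\log N)$. Capacity therefore trades off against delay, on a finer scale than the one considered in [1].

Some limit on delay is needed for these upper bounds. The single-hop scheme of [1] has rate $\Theta(N^{-\alpha})$ with no relay storage, but its delay is $\Omega(N^\alpha)$.

### A. Previous Work

Grossglauser and Tse [2] showed that mobility increases unicast capacity, and Neely and Modiano [3] studied the resulting delay under IID mobility. Herdtner and Chong [4] showed that finite relay buffers reduce the unicast gain. For broadcast, the closest work is [1].

Random linear coding gives order-optimal gossip in many models [5], [6]. Haeupler and Médard [7] showed that it can do so with one packet of active memory per node. In their protocol, however, a node that wants to decode keeps every packet it receives. Popa [8] studied coded broadcast with limited buffers in intermittently connected networks. We know of no published capacity bound for mobile broadcast that counts the decoder's memory.

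Gupta, Guruswami and Singhal [9] studied a low-memory decoder for one sender, with adversarial errors and in-order output. Their lower bound shows that, during a block of the stream, the decoder outputs little outside a small set determined by that block. The menus of Section IV are an entropy version of this idea. Our charging of information over a tree of time intervals resembles the method of Pătraşcu and Demaine [10]. Our schemes use the latest-first forwarding of [11], [12], the binary spraying of [13], and Reed–Solomon codes.

### B. Organization

Section II describes the model. Section III states the upper bounds and proves the uncoded one. Section IV develops an entropy inequality, which Section V applies to coded schemes. Sections VI and VII give the matching schemes, and Section VIII concludes.

## II. System Model

The unit square is divided into cells of area $a=cN^{-\alpha}$, with $c>0$ and $\alpha\ge1$ fixed. In each slot the nodes choose cells independently and uniformly. At most one node per cell transmits a word of $\ell$ bits, which the other nodes in that cell hear. Packets of $\ell$ bits arrive at each node as a Poisson process of rate $\lambda$.

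**Storage.** A node keeps its own packets free of charge. Everything else that depends on payloads must be kept, between slots, in a buffer of $B\ell$ bits. Here $B\ge1$ is an integer that may depend on $N$.

A bit is *delivered* to a node in the first slot in which the node can compute it, for all payload values, from its buffer, its own packets and the word it hears. Bits may be delivered in any order and cannot be read back from the output. A packet is *complete* when all its bits have been delivered to all nodes.

**Control.** Each node also has an unlimited control state, which does not depend on payloads. All nodes share a random seed and know the times and sources of past arrivals, as in FCFS flooding. Nodes in the same cell may pool their control states. These states determine who transmits, which function of its data is sent, and how the buffers in that cell are updated.

A *scheme* is any such set of rules. It is *uncoded* if every stored or transmitted bit is a constant or a copy of one payload bit. It *achieves rate $\lambda$ with delay $D$* if, in long-run expectation, at most a fraction $1/N$ of the packets are never completed and the rest have average delay at most $D$.

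A *round* consists of $\tau=\lceil 1/(aN)\rceil=\Theta(N^{\alpha-1})$ slots, so that

$$1\le aN\tau\le1+c.$$

Logarithms are natural unless marked. The number $\log^*N$ counts the applications of $\log_2$ needed to bring $N$ to at most 1. Constants depend only on $\alpha$, $c$ and $\epsilon$, and $N$ is large throughout. The tail bounds (C1)–(C3) are listed in Appendix E.

## III. Fundamental Limits: Uncoded and Coded Broadcast

Fix $\epsilon\in(0,1)$ and $2\le d\le N^{1-\epsilon}$. Consider a scheme that achieves rate $\lambda$ with delay $D=dN^{\alpha-1}\log N$. Let $\rho=N\lambda\tau$ be the arrival rate per round, so that $\lambda=\Theta(\rho N^{-\alpha})$.

Take an integer $T$ with $\max\{3D/\tau,\log N\}\le T=O(d\log N)$. Then $T\le N^{1-\epsilon/2}$. Cut time into intervals of $T$ rounds. The $k$ packets arriving in one interval form a *batch*, and that interval together with the next is its *horizon*. A packet is *timely* if it is complete by the end of the horizon. By Markov's inequality, at least half of all packets are timely in the long run.

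To study one batch, condition on the arrivals, the seed and all positions before the horizon. Set the payloads outside the batch to zero, and let the $k\ell$ bits $X_i$ of the batch be independent and uniform. For fixed positions, every buffer and word is a function of $X$, and all buffers are constant at the start. We write $H$ for entropy in bits over $X$, with positions fixed. The symbols $\mathbb P$ and $\mathbb E$ refer to the remaining randomness.

> **Lemma 1.** We have $\rho=O(1)$. If every batch with $k\le N/2$ has at most $k/4+Z$ timely packets in expectation, then $\rho=O(Z/T)$.

*Proof.* A node hears at most $2T\tau aN=O(T)$ words in expectation during the horizon. By entropy, the number of batch bits it obtains from other sources is at most $\ell$ times the number of words it hears. Summing over nodes shows that $O(T)$ packets are timely in expectation. Since $k$ has mean $\rho T$, we get $\rho=O(1)$.

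Now $k$ is Poisson with mean $o(N)$, so batches with $k>N/2$ contribute $o(\rho T)$ packets in expectation. Hence $\rho T/2\le\rho T/4+Z+o(\rho T)$. ∎

Assume from now on that $k\le N/2$. There is a constant $\beta_0\le1/e$ such that, with probability $1-e^{-\Omega(N)}$, at least a fraction $\beta_0$ of the cells are empty in every slot of the horizon. This is immediate for $\alpha>1$ and follows from (C3) for $\alpha=1$. Call a slot *crowded* if it has fewer empty cells.

In an uncrowded slot, the fraction of cells that avoid any given $h$ nodes is at least

$$\max\{1-ah,\beta_0\}\ge e^{-c_1ah},\qquad c_1=2\log(1/\beta_0).\tag{1}$$

### A. Uncoded Schemes

> **Theorem 1.** For $2\le d\le N^{1-\epsilon}$, an uncoded scheme with delay $dN^{\alpha-1}\log N$ has rate
> $$\lambda=O\left(N^{-\alpha}\min\{1,B/\log N\}\right).$$

*Proof.* Let $h_t(i)$ be the number of nodes holding bit $i$ at the start of slot $t$, always counting its source. Put $x(i)=a\sum_th_t(i)$, where the sum runs over the horizon. Since $\sum_ih_t(i)\le(NB+k)\ell$, we have $\sum_ix(i)=O(B\ell T)$. So at most $O(B\ell T/\log N)$ bits have $x(i)>\log N/(2c_1)$.

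Fix $i$. Let $U_t$ count the nodes, other than the source, that have met no holder by the end of slot $t$. Given the past and the holders' cells, $U_t$ is distributed as $\mathrm{Bin}(U_{t-1},\phi_t)$, where $\phi_t$ is the fraction of cells without a holder. Recall that

$$\mathbb E\left[\frac1{\mathrm{Bin}(n,\phi)+1}\right]\le\frac1{(n+1)\phi}.$$

Therefore

$$\frac{\exp\left(-c_1a\sum_{t'\le t}h_{t'}(i)\right)}{U_t+1}$$

is a supermartingale, if we set it to zero from the first slot with $\phi_t<e^{-c_1ah_t(i)}$. By (1), such a slot is crowded. The initial value is $1/N$.

It follows that, with probability $1-o(1)$, either $x(i)>\log N/(2c_1)$ or some node never receives bit $i$ within the horizon. The expected number of timely packets is thus $o(k)+O(BT/\log N)$, and Lemma 1 applies. ∎

### B. Coded Schemes

> **Theorem 2.** For $2\le d\le N^{1-\epsilon}$ and any packet length, every scheme with delay $dN^{\alpha-1}\log N$ has rate
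> $$\lambda=O\left(N^{-\alpha}\min\{1,B/G(N,d)\}\right).$$

We first give the intuition. Some nodes are isolated during the first window in which the network offers a given bit. A small buffer cannot hold enough to repair the loss, so the bit must be offered again. Some of those nodes miss the second offer too, and so on. Each offer costs a constant amount of storage time per bit.

The argument can be repeated about $\log^*N$ times with exponentially growing windows. It can also be repeated about $\log\log N/\log d$ times with windows of equal length. The next two sections give the proof.

## IV. Menus of Time Windows

Let $L_1,\dots,L_m$ be positive integers, each dividing the next, and put $L_0=L_1$. Suppose $L_m$ divides $T$, and number the rounds of the horizon from 1.

For $t$ a multiple of $L_{j-1}$, the *level-$j$ window* $W_j(t)$ consists of rounds $t+1,\dots,t'$, where $t'$ is the least multiple of $L_j$ exceeding $t$. It is *full* if $L_j$ divides $t$. The full level-$m$ windows are called *epochs*.

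Any two windows are nested or disjoint. Indeed, intersecting windows of the same level have the same end. A window of level below $j$ lies in a full level-$(j-1)$ window, and level-$j$ windows are unions of these. So the windows of an epoch, viewed as sets, form a tree in which each non-leaf is partitioned by its children.

Suppose each round $r$ has a *sample* $S_r$, which is a function of $X$. Let $S(W)$ list the samples in $W$.

> **Definition 1.** Working upward from the leaves, the *menu* $M(W)$ is a set of bits that minimizes
> $$H(S(W)\mid X_M)+|M|/2$$
> among all sets $M$ containing the menus of the children of $W$. Ties are broken by a fixed rule. A bit is *new* in $W$ if it lies in $M(W)$ but in no child's menu. Let $\kappa(i)$ be the number of windows of the epoch in which bit $i$ is new.

> **Lemma 2.** In every epoch:
>
> 1. $\sum_i\kappa(i)\le2\sum_rH(S_r)$.
> 2. At most $\kappa(i)$ pairwise disjoint windows have $i$ on their menus.
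> 3. If $H(X_P\mid S(W))\le B\ell$, then $|P\setminus M(W)|\le2B\ell$.

*Proof.* Put $\psi(W)=H(S(W)\mid X_{M(W)})$. Compare $M(W)$ with the union of its children's menus. Minimality and subadditivity give

$$\tfrac12\,\#\{\text{bits new in }W\}\le\sum_{W'\text{ child of }W}\psi(W')-\psi(W).$$

For a leaf, the same holds with $H(S(W))$ in place of the sum. Adding over the tree proves part 1.

A window with $i$ on its menu contains a window in which $i$ is new. This proves part 2.

For part 3, let $M=M(W)$ and $Q=P\setminus M$. Comparing $M$ with $M\cup Q$ gives

$$|Q|/2\ge I(S(W);X_Q\mid X_M)=|Q|-H(X_Q\mid S(W),X_M)\ge|Q|-B\ell.\qquad∎$$

## V. The Coded Bound for the IID Mobility Model

We now prove Theorem 2. The window lengths are chosen in Section V-D. For now assume only that

$$L_1+\dots+L_m\le\eta\log N,\tag{2}$$

where $\eta\le1$ is a sufficiently small constant.

### A. Test Nodes

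Fix $n=\lfloor N^{\epsilon/8}\rfloor$ *test nodes* that are not sources of the batch. For epoch $\nu$, let $\mathcal G_\nu$ record everything before the epoch, together with the positions of the non-test nodes during it.

The *shadow run* of the epoch starts from the true states and proceeds with all test nodes absent. We extend the scheme's rules arbitrarily to any situation that arises only in this way. The shadow run is determined by $\mathcal G_\nu$.

A node's *path* in a round is its sequence of $\tau$ cells. A path is *silent* if it meets no non-test node. Fix a constant $\beta\le e^{-c_1(1+c)}$ such that $1/\beta$ is an integer. An epoch is *regular* if, in each of its rounds, at least a fraction $\beta$ of all paths are silent. By (1), an epoch without crowded slots is regular.

In a regular epoch, generate the path of each test node $v$ in each round $r$ independently, as follows. Let $\pi$ be the uniform law on paths and $\pi^0$ the uniform law on silent paths.

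1. Draw a *nominal path* from $(\pi-\beta\pi^0)/(1-\beta)$.
2. Independently, *flag* the round for $v$ with probability $\beta$.
3. If the round is flagged, draw the true path from $\pi^0$. Otherwise use the nominal path.

The true paths are then independent and uniform, as the model requires.

Let $S_{v,r}$ list the buffers and batch packets of the nodes met along the nominal path. These are taken from the shadow run, at the start of each meeting slot. In an irregular epoch, let the samples be empty, and draw the flags in the same way but independently of the paths.

Within each epoch we reveal first $\mathcal G_\nu$, then all nominal paths, and then the flags and true paths round by round.

The nominal law is at most $2\pi$, so

$$\mathbb E[H(S_{v,r})\mid\mathcal G_\nu]\le2\tau a(NB+k)\ell\le4(1+c)B\ell.\tag{3}$$

> **Lemma 3.** There is an event $\mathcal C$ of probability $1-o(1)$ on which the following holds. A test node $v$ hears nothing in its flagged rounds, and every word it hears in round $r$ is a function of $S_{v,r}$.

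The proof is in Appendix A. This is the only place where we use that control information spreads through meetings.

### B. Missing Every Offer

Apply Definition 1 to the samples of $v$, obtaining menus $M_v(W)$ and counts $\kappa_{v,\nu}(i)$. Given $\mathcal G_\nu$, the nominal paths of all test nodes have the same law. Hence

$$x_\nu(i)=\mathbb E[\kappa_{v,\nu}(i)\mid\mathcal G_\nu]$$

does not depend on $v$.

Call bit $i$ *heavy* if $\sum_\nu x_\nu(i)>m/100$. By Lemma 2 and (3), we always have $\sum_{i,\nu}x_\nu(i)\le16(1+c)B\ell T$. Therefore

$$\#\{\text{heavy bits}\}=O(B\ell T/m).\tag{4}$$

For each test node $v$ and bit $i$, define the following walk through the horizon.

> **Walk of $(v,i)$.** Start at time $t=0$ and level $j=1$.
>
> 1. Visit $W=W_j(t)$.
> 2. If $i\in M_v(W)$, call $W$ *critical* and increase $j$ by one.
> 3. Move $t$ to the end of $W$ and repeat.
>
> Stop after $m$ critical windows, or at the end of the horizon, or just before the first epoch $\nu$ with $\sum_{\nu'\le\nu}x_{\nu'}(i)>m/100$.

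Let $J_{v,i}$ be the number of critical windows. For a set $I$ of rounds, put

$$\chi_v(I)=\beta^{-|I|}\,\mathbf 1\{\text{all rounds of }I\text{ are flagged for }v\}.$$

This has mean one for fixed $I$. Define the weight

$$w_{v,i}=\prod_{W\text{ critical}}\chi_v(W).$$

The critical windows of an epoch are known before any of its flags are revealed. So $w_{v,i}$ is the final value of a mean-one martingale, which gains one factor in each critical round. Flags of different nodes are independent, so $\mathbb E[w_{v,i}w_{v',i}]=1$ for $v\ne v'$.

By (2), $w_{v,i}\le\beta^{-\eta\log N}\le N^{\epsilon/16}$ for small $\eta$. Chebyshev's inequality now gives

$$\mathbb P\Big[\frac1n\sum_vw_{v,i}<\frac12\Big]\le\frac{4N^{\epsilon/16}}n=o(1).\tag{5}$$

Next we bound the weight of walks that use all $m$ levels. Drop the subscripts $v,i$. Let $w^\nu$ be the martingale's value at the start of epoch $\nu$, and let $J_\nu$ count the critical windows in that epoch. Let $A_\nu\in\mathcal G_\nu$ be the event $\sum_{\nu'\le\nu}x_{\nu'}(i)\le m/100$.

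The count $J_\nu$ is known while the weight still equals $w^\nu$. By Lemma 2, $J_\nu\le\mathbf 1_{A_\nu}\kappa_{v,\nu}(i)$. Thus

$$\mathbb E[wJ_\nu]=\mathbb E[w^\nu J_\nu]\le\mathbb E[w^\nu\mathbf 1_{A_\nu}x_\nu(i)]=\mathbb E[w\mathbf 1_{A_\nu}x_\nu(i)].$$

Summing over epochs gives $\mathbb E[wJ]\le m/100$, and so

$$\mathbb E[w_{v,i}\mathbf 1\{J_{v,i}=m\}]\le1/100.\tag{6}$$

### C. Bits Decoded Outside the Menu

Say that $v$ *learns* bit $i$ in the first slot in which $X_i$ is a function of its buffer and the word it hears. Here the payloads outside the batch remain fixed at zero. A delivered bit has been learned, and nothing is learned in a slot in which nothing is heard.

Let $O_{v,i}$ be the event that both of the following hold:

- node $v$ learns $i$ during a visited, non-critical window $W$ of the walk of $(v,i)$;
- during $W$, node $v$ learns at most $2B\ell$ bits outside $M_v(W)$.

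On $\mathcal C$ the second condition is automatic. The bits learned in $W$ are functions of $S_v(W)$ and of the buffer at the start of $W$, so part 3 of Lemma 2 applies.

> **Lemma 4.** For every test node $v$, we have $\sum_i\mathbb E[w_{v,i}\mathbf 1_{O_{v,i}}]\le2B\ell Y$, where one may take
> $$Y=\sum_{h=1}^m\frac{2mT}{L_h}\,\beta^{-(L_1+\dots+L_{h-1})}.\tag{7}$$
> If all $L_j$ equal $L$ and $R=2T/L\ge m$, one may also take
> $$Y=R\,(eR/m)^m.\tag{8}$$

*Proof.* Whether $O_{v,i}$ occurs in $W$ is known at the end of $W$, and the weight does not change during $W$. By the martingale property, we may replace $w_{v,i}$ by its value just before $W$. For any given $W$, the event occurs there for at most $2B\ell$ bits $i$. We sort the visits into types, each of which determines $W$, and bound the weight within each type.

For (7), let $j$ be the level at which $W$ is visited. Let $U$ be the last window of the walk, up to and including $W$, that was full at the level $h$ at which it was visited. The first window is full, so $U$ exists. The type of the visit is $(h,U,j)$.

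A non-critical window is always followed by a full one. Hence all windows from $U$ up to, but excluding, $W$ are critical. The type therefore determines $W$, and also the interval $I$ from the start of $U$ to the start of $W$. The critical windows before $U$ have levels $1,\dots,h-1$. So the weight before $W$ is at most

$$\beta^{-(L_1+\dots+L_{h-1})}\chi_v(I).$$

This bound does not depend on $i$, and $\mathbb E\chi_v(I)=1$. There are at most $m\cdot2T/L_h$ types with a given $h$, which proves (7).

For (8), let the type be $W$ together with the set of earlier critical windows. The weight before $W$ is $\chi_v$ of their union, which has mean one for each fixed type. There are at most $R\sum_{j<m}\binom Rj\le R(eR/m)^m$ types. ∎

Now suppose that $\mathcal C$ holds, that $i$ is not heavy, and that $i$ is delivered to every node within the horizon. Consider a test node with $w_{v,i}>0$ and $J_{v,i}<m$. Its walk covers the whole horizon, and it hears nothing in the critical windows. Hence $O_{v,i}$ occurs. For every test node we thus have

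$$w_{v,i}\le w_{v,i}\left(\mathbf 1\{J_{v,i}=m\}+\mathbf 1_{O_{v,i}}\right).$$

By Lemma 3, (5), (6) and Markov's inequality, the probability that $i$ is not heavy and reaches every node is at most

$$o(1)+\frac1{50}+\frac2n\sum_v\mathbb E[w_{v,i}\mathbf 1_{O_{v,i}}].$$

Sum over $i$, add the heavy bits using (4), and divide by $\ell$. The expected number of timely packets is at most $k/4+O(BT/m)+4BY$. By Lemma 1,

$$Y\le T/m\quad\text{implies}\quad\rho=O(B/m).\tag{9}$$

### D. Choice of Window Lengths

*Growing windows.* Take

$$m=\left\lfloor\tfrac13\log^*N\right\rfloor,\qquad L_1=2m^3,\qquad L_{h+1}=L_h\beta^{-L_h}.$$

Then $L_h=2m^3\beta^{-(L_1+\dots+L_{h-1})}$, so (7) equals $T/m$. For large $N$ we have $L_{h+1}\le2^{2^{L_h}}$. Hence $\log^*L_m\le2m+\log^*L_1\le\log^*N-3$. This gives $L_m\le\log_2\log_2N$, so (2) holds. By (9), $\rho=O(B/\log^*N)$.

*Equal windows.* For $1\le m\le\log\log N$, take $L=\lfloor\eta\log N/m\rfloor$. Then (2) holds and $m\le R\le c_2dm$ for a constant $c_2\ge1$. Choose

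$$m=\left\lfloor\frac{\log\log N}{2\log(ec_2d)}\right\rfloor.$$

If $m\ge1$, then (8) is at most $2T\sqrt{\log N}/L\le T/m$, and (9) gives $\rho=O(B\log d/\log\log N)$. If $m=0$, the same bound follows from $\rho=O(1)$.

The two bounds, together with $\rho=O(1)$, prove Theorem 2. ∎

## VI. Multi-Pass Coded Scheme

We propose a scheme that offers each batch in $O(G)$ passes. Every pass has the same storage cost, up to a constant. Later passes serve fewer missing bits per node, but serve them more reliably.

### A. Links, Spraying and Conveyors

Two nodes form a *link* in a round if, in some slot, they are the only occupants of a cell and neither has met any node earlier in that round. A fair coin names the sender and the receiver. Our schemes transmit only on links. A node is in at most one link per round.

> **Lemma 5.** There is a constant $p_0>0$ such that a given node is a receiver in a round with probability $p\in[p_0,1/2]$, and is a sender with the same probability. In either case its partner is uniform among the other nodes. For fixed node sets $U,V$, the number of links from $U$ to $V$ is within $N^{2/3}$ of $p|U||V|/N$, except with probability $N^{-\omega(1)}$.

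Cut each packet into eight *segments*. A buffer then holds $8B$ segments and a link can carry eight. Name $\lfloor N/2\rfloor$ nodes *carriers* and the rest *keepers*. A *group* is a set of $n_0$ keepers, where $n_0$ is the largest power of two not exceeding $N/\log^4N$.

> **Lemma 6 (spraying).** Any $k=O(\log^2N)$ segments can be copied from their sources to $k$ disjoint groups, one segment per group, in $O(k+\log N)$ rounds. This uses one segment of storage per keeper and fails with probability $O(N^{-3})$.

Suppose that groups $\Gamma_1,\Gamma_2,\dots$ are given and each member holds some data, called its *bundle*. Members of a group may hold different bundles. The following procedure spreads the bundles of each group in turn. Each of its steps uses one round.

> **Conveyor.** Carriers start empty, with label 0. In step $t$:
>
> 1. Each member of $\Gamma_t$ offers its own bundle, with label $t$. After the last group, any group offering empty bundles is used.
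> 2. Each carrier offers the bundle and label it currently holds.
> 3. A carrier that is offered a larger label on its incoming link replaces its bundle and label by the offered ones.

> **Lemma 7.** Put $\gamma=p_0/32$. There are numbers $u=O(\log\log N)$ and $\theta\in[\gamma,1]$ with the following property. Let $U\subseteq\Gamma_t$ be fixed before step $t$. After step $t+u-1$, the number of carriers holding a label-$t$ bundle that originated in $U$ is within $N^{3/4}$ of $\theta N|U|/n_0$, except with probability $N^{-\omega(1)}$.

We say that group $t$, and the data it holds, is *on air* between steps $t+u-1$ and $t+u$. Lemmas 5–7 are proved in Appendices B–D.

### B. The Scheme

Let $d\ge(\log\log N)^2$. Let $K$ be the least power of two with $K\ge\log_2N$, and let $g$ be the largest power of two with $g\le\min\{\sqrt d,\log N\}$. Set

$$k=32gK,\qquad F=32K,\qquad s_0=1,\qquad s_{j+1}=\min\{2^{s_j},\,gs_j,\,K\}.$$

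Let $m$ be the first index with $s_m=K$. The numbers $s_0,\dots,s_m$ are distinct powers of two. The minimum equals $2^{s_j}$ at most $\log^*K+1$ times and equals $gs_j$ at most $\log K/\log g$ times. Therefore

$$m=O(G(N,d))=o(\log\log N).\tag{10}$$

**Coding.** A batch now consists of $k$ segments, each cut into $F$ *fragments*. In pass 0, each segment is a *bucket* by itself. For each pass $j\ge1$, the seed assigns every fragment independently to one of $k/s_j$ buckets. These assignments are independent across passes and batches.

Assume that $256K^3$ divides $\ell$. For pass $j\ge1$, view a fragment as a polynomial of degree below $s_j$ over the field with $2^{\ell/(8Fs_j)}\ge N$ elements. Give each keeper its own point of this field. The keeper's *symbol* of the fragment is the polynomial's value at that point. Any $s_j$ symbols from different keepers determine the fragment.

Each bucket of each pass $j\ge1$ has a fixed *storage group*, which is reused every $m+2$ batches. All storage groups can be taken disjoint, since $(m+2)mkn_0=o(N)$.

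**Timing.** A *cycle* is one conveyor round followed by $A$ *service rounds*. Here $A=\lceil80/\gamma'\rceil$ and $\gamma'=p_0^2\gamma^2/8$. A *period* is $c_3k$ cycles, for a large integer constant $c_3$. Put $q=\lceil(m+1)/B\rceil$.

> **Multi-Pass Scheme.** Every $q$ periods, form a batch from the first $k/8$ packets that arrived in those periods. Drop any further packets, and pad with zero segments if needed. The batch then passes through $m+2$ consecutive periods.
>
> 1. *Spraying.* Spray the segments during the service rounds of the first period.
> 2. *Pass 0.* Run a conveyor on the sprayed groups, with one step per cycle. In service rounds, a carrier holding the segment on air sends it on its link, and the receiver delivers it. A receiver in a storage group of this batch also stores its symbols of those fragments of the segment that lie in its bucket. It does so only for the first $2s_jF$ fragments of the bucket, where $j$ is the bucket's pass.
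> 3. *Pass $j$, for $j=1,\dots,m$.* Run a conveyor on the storage groups of pass $j$, with the stored symbols as bundles. It steps in the cycles numbered $s_j/2$ modulo $s_j$. While a bucket is on air, each node selects the fragments in it that it still misses, up to a maximum of $F$. In service rounds it requests their symbols from the sender on its link. It delivers a fragment once it has $s_j$ symbols from different keepers. Collected symbols are erased at the next step.

One period suffices for spraying, because $k\ge\log N$. It also suffices for the $k/s_j+u$ steps of pass $j$, because $k/s_j\ge32g\ge16\log\log N$.

> **Theorem 3.** Let $B\ge1$ and $d\ge(\log\log N)^2$, and let $\ell$ be a multiple of $256K^3=\Theta(\log^3N)$. The multi-pass scheme achieves rate
> $$\lambda=\Omega\left(N^{-\alpha}\min\{1,B/G(N,d)\}\right)$$
> with delay at most $dN^{\alpha-1}\log N$.

*Proof.* We check the resources, the supply of symbols, the progress of each node, and finally the rate and delay.

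*Resources.* Different batches are always in different passes, and at most $\lceil(m+1)/q\rceil\le B$ passes run at once. A bundle occupies at most two segments. A node stores at most two sprayed segments and one bundle of its own. For each running pass it also stores one carried bundle and at most one segment's worth of collected symbols. The total is at most $4+3B\le8B$ segments.

The residue classes $s_j/2$ modulo $s_j$, for $j\ge1$, are disjoint. So a conveyor round serves pass 0 and at most one other pass, using at most three segments per link. A service round uses at most $1+\sum_j1/s_j\le3$ segments per link.

*Supply.* Except with probability $O(N^{-3})$, all of the following hold for a batch.

- Spraying succeeds, by Lemma 6.
- No bucket of pass $j$ has more than $2s_jF$ fragments, by (C2).
- In pass 0, each segment on air is held by at least $\gamma N/2$ carriers, by Lemma 7.
- Each segment reaches at least $p\gamma n_0/4$ members of each storage group of the batch. This follows from Lemma 5, applied to the segment's first service round on air.
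- In pass $j\ge1$, each fragment on air has symbols at no fewer than $p\gamma^2N/4-N^{3/4}$ carriers. No single symbol is at more than $2N^{3/4}$ carriers. These follow from Lemma 7, applied to the members just mentioned and to each single member.

Each condition is settled before the service rounds in which we use it. If one fails, we count the batch as lost and set the later variables $Y_b$ below to zero.

Under these conditions, a node with fewer than $s_j\le K$ symbols of a selected fragment obtains a new one in each service round with conditional probability at least $\gamma'$. This includes pass 0, where the fragment is its own symbol. A bucket is on air for $As_j$ service rounds. By (C2), a selected fragment is therefore missed with conditional probability at most $e^{-10s_j}$.

*Progress.* Fix a node. We show by induction that, before pass $j$, it misses at most $F$ fragments in each bucket of that pass, so that it selects all of them. This is clear for $j=0$.

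Suppose it holds for some $j<m$. Let $Y_b$ be the number of fragments of bucket $b$ still missing after the pass, divided by $F$. Then $Y_b\in[0,1]$, with conditional mean at most $e^{-10s_j}$. Apply (C1) with $R=k/(6s_{j+1})$. Since $s_{j+1}\le2^{s_j}$ and $s_{j+1}\le gs_j$,

$$\mathbb P\Big[\sum_bY_b\ge R\Big]\le\Big(6e\,\frac{s_{j+1}}{s_j}\,e^{-10s_j}\Big)^R\le e^{-s_jR}\le e^{-5K}.$$

Outside this event, at most $kF/(6s_{j+1})$ fragments remain missing. The missing set depends only on the links and on the bucket assignments of passes up to $j$. It is therefore independent of the assignment for pass $j+1$. Each bucket of that pass receives a binomial number of missing fragments with mean at most $F/6$. By (C1), this number exceeds $F$ with probability at most $2^{-F}$. This completes the induction step.

In pass $m$, each remaining fragment is missed with probability at most $e^{-10K}$. A union bound over nodes, passes, buckets and fragments shows that the batch is completed with probability $1-O(N^{-3})$.

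*Rate and delay.* Choose $\lambda$ so that $k/16$ packets arrive on average in $q$ periods. The fraction dropped on arrival is $e^{-\Omega(k)}=N^{-\omega(1)}$. A period has $\Theta(k)$ rounds, so

$$\rho=\Theta(1/q)=\Theta(\min\{1,B/m\}).$$

By (10), this gives the stated rate. The delay is at most $q+m+2$ periods. This is $O(mg\log N)=o(d\log N)$ rounds, because $m=o(\log\log N)$ and $g\log\log N\le d$. ∎

The scheme makes little use of free control. A link needs labels, keeper names, token counts, lists of the segments represented in a bundle, and lists of requested fragments. These take $O(\log^2N)=o(\ell)$ bits.

## VII. Uncoded Scheme

A single pass followed by direct requests matches Theorem 1. We may assume $B\le\log N$, since extra storage can be left unused.

> **Uncoded Scheme.** Segments wait in one FCFS queue. In each period:
>
> 1. Spray the first $k=4B$ segments, padding if necessary.
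> 2. Run a conveyor on the sprayed groups, with one service round after each step. A node that receives the segment on air in a service round stores it until the end of the period.
> 3. For $c_4\log N$ further rounds, each receiver requests a segment that it misses and its sender stores.

> **Theorem 4.** For $B\ge1$, $\ell$ a multiple of 8 and a large constant $c_4$, this scheme achieves rate $\Omega(N^{-\alpha}\min\{1,B/\log N\})$ with delay $O(N^{\alpha-1}\log N)$.

*Proof.* A node stores at most $4B+2\le8B$ segments, and a period lasts $\Theta(\log N)$ rounds. By Lemmas 5–7, except with probability $O(N^{-3})$, Step 2 leaves every segment at no fewer than $p\gamma N/4$ nodes. In Step 3, a node that misses anything then gains a segment with probability at least $p^2\gamma/8$ per round. By (C2) and a union bound, all nodes finish with probability $1-O(N^{-3})$.

Let $B/4$ packets arrive per period on average. The number of arriving segments has mean $2B$ and variance $16B$, and $4B$ can be served. By Kingman's bound [14], the mean backlog left after a service is at most $16B/(2\cdot2B)=4$. The average delay is therefore $O(1)$ periods. ∎

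## VIII. Conclusion

We bounded the broadcast rate of a sparse network with IID mobility in terms of buffer size and delay, counting decoder memory as part of the buffer. For $(\log\log N)^2\le d\le N^{1-\epsilon}$ and suitable packet lengths, the bounds are tight. A constant fraction of capacity then requires buffers of $\Theta(\log N)$ packets without coding, and of $\Theta(\log^*N+\log\log N/\log d)$ packets with coding.

Two cases remain open. We have not matched Theorem 2 for $d<(\log\log N)^2$. Its proof also does not cover a central controller that sees all positions instantly, although the proof of Theorem 1 does.

## Appendix

### A. Proof of Lemma 3

A *chain* consists of nodes $v_0,\dots,v_h$, with $h\ge1$, and slots $t_1<\dots<t_h$ of one epoch. Its ends are test nodes, possibly equal, and its other nodes are distinct non-test nodes. For each $j$, the nodes $v_{j-1}$ and $v_j$ are different and share a cell in slot $t_j$.

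The slots are distinct, so a given chain occurs with probability $a^h$. The expected number of chains in an epoch is at most

$$n^2\sum_{h\ge1}N^{h-1}\binom{L_m\tau}{h}a^h\le\frac{n^2}N(1+aN)^{L_m\tau}\le\frac{n^2}Ne^{(1+c)L_m}.$$

Take $\eta\le\epsilon/(8(1+c))$. There are at most $2N^{1-\epsilon/2}$ epochs, so the total expectation is at most $2N^{-\epsilon/8}$. Let $\mathcal C$ be the event that there is no chain and no crowded slot. Then $\mathbb P[\mathcal C]=1-o(1)$, and on $\mathcal C$ every epoch is regular.

Within an epoch, call a non-test node *touched* once it meets a test node or a node touched in an earlier slot. By induction on slots, an untouched node has the same control state and buffer as in the shadow run.

On $\mathcal C$, a test node meets neither another test node nor a previously touched node, since either meeting would complete a chain. It is therefore alone throughout its flagged rounds. In any other round it follows its nominal path, and each word it hears is computed from data listed in $S_{v,r}$. ∎

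### B. Proof of Lemma 5

A given pair forms a link in slot $t$ of the round with probability

$$\left[(1-a)(1-2a)^{N-2}\right]^{t-1}a(1-a)^{N-2}\ge a(1-2a)^{N\tau}.$$

Hence $p\ge\frac12(N-1)\tau a(1-2a)^{N\tau}$, which is bounded below by a positive constant. Symmetry gives the remaining claims about a single node. It also shows that the number $f$ of links from $U$ to $V$ has mean $p|U||V|/N+O(1)$.

Give each node an independent bit. Orient each link according to the sum of its two bits modulo 2 and the order of the node names. Then $f$ is a function of $N$ independent variables, each consisting of one node's path and bit.

Call an outcome *good* if every node meets at most $\log N$ others. By (C1), this fails with probability $N^{-\omega(1)}$.

Consider two good outcomes that differ at $h$ nodes. A directed link present in only one of them has an endpoint that is a changed node, or that meets a changed node in one of the outcomes. There are at most $h(1+2\log N)$ such endpoints, each in at most one link per outcome. So on good outcomes, $f$ is Lipschitz in Hamming distance with constant $\Delta=1+2\log N$.

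Extend it to all outcomes by

$$\tilde f(x)=\min_{y\text{ good}}\{f(y)+\Delta\operatorname{dist}(x,y)\}.$$

This function is $\Delta$-Lipschitz and agrees with $f$ on good outcomes. Its mean differs from that of $f$ by $o(1)$. Applying (C3) to $\tilde f$ proves the claim. ∎

### C. Proof of Lemma 6

Give each segment $n_0$ tokens, initially at its source. Call a keeper *free* if it holds no token of this batch, other than as a source. When a node is the sender on a link to a free keeper, it acts as follows.

- If it is the source of an undispatched segment, it passes that segment with all its tokens.
- Otherwise, if it holds at least two tokens, it passes a copy of its segment with half of them.

At most $kn_0=o(N)$ keepers are not free. So in each round, any given node sends to a free keeper with conditional probability at least $p/4$.

Follow one token. Until it is alone at a keeper, each such event at its holder either dispatches a segment or halves the token's pile. At most $k+\log_2n_0$ events are therefore needed. By (C2), they occur within $O(k+\log N)$ rounds except with probability $N^{-4}$. A union bound over the $kn_0\le N$ tokens completes the proof. ∎

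### D. Proof of Lemma 7

Put $\sigma=n_0/N$. Consider the state after the $r$ steps $t,\dots,t+r-1$. As fractions of $N$, let

- $y_r$ count the carriers with label at least $t$;
- $y'_r$ count those with label at least $t+1$;
- $z_r$ count those with a label-$t$ bundle originating in $U$.

We have $y_0=y'_1=0$. By Lemma 5, except with probability $N^{-\omega(1)}$, the following hold for $O(\log\log N)$ steps, each with error $O(N^{-1/3})$:

$$\begin{aligned}
y_{r+1}&=y_r+p(\tfrac12-y_r)(y_r+\sigma)&&(r\ge0),\\
y'_{r+1}&=y'_r+p(\tfrac12-y'_r)(y'_r+\sigma)&&(r\ge1),\\
z_1&=p|U|/(2N),\\
z_{r+1}&=z_r\left[1+p(\tfrac12-y_r)-p(y'_r+\sigma)\right]&&(r\ge1).
\end{aligned}$$

In the last line, the gain comes from carriers with smaller labels that copy such a bundle. The loss comes from holders that are offered a larger label.

Let hats denote the solution without errors. Then $\hat y'_r=\hat y_{r-1}$. Subtracting consecutive equations for $\hat y$ shows that $\hat y_r-\hat y_{r-1}$ satisfies the recursion for $\hat z_r$, with initial value $p\sigma/2$. Hence

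$$\hat z_r=\frac{|U|}{n_0}(\hat y_r-\hat y_{r-1}).$$

While $\hat y_r\le1/4$, the quantity $\hat y_r+\sigma$ grows by a factor of at least $1+p/4$ per step. Let $u$ be the first index with $\hat y_{u-1}\ge1/8$. Then $u=O(\log(1/\sigma))=O(\log\log N)$. The step that crosses $1/8$ adds at most $(1/8+\sigma)/4$, so $\hat y_{u-1}\le1/4$. It follows that

$$\theta:=\hat y_u-\hat y_{u-1}\ge p/32.$$

The recursions have bounded Lipschitz constants on the unit cube. After $u$ steps, the accumulated error is $N^{-1/3}e^{O(u)}\le N^{-1/4}$. ∎

### E. Concentration Bounds

We use the following standard inequalities; see [15].

**(C1)** Let $Y_1,\dots,Y_n\in[0,1]$ be revealed in order, with conditional means summing to at most $\mu$. For $R\ge\mu$, we have $\mathbb P[\sum_jY_j\ge R]\le(e\mu/R)^R$.

**(C2)** Suppose each of $n$ successive trials succeeds with conditional probability at least $\phi$. Then fewer than $n\phi/2$ succeed with probability at most $e^{-n\phi/8}$. Also, a binomial variable with mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

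**(C3)** Let $f$ be a function of $n$ independent variables, and suppose that changing one variable changes $f$ by at most $\Delta$. Then $\mathbb P[|f-\mathbb Ef|\ge x]\le2e^{-2x^2/(n\Delta^2)}$.
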